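\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PS}{\theta^{PS}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Performative Stability with Selective Labels:\\ Exact Minimax Error and a Blessing of Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When labels are revealed only for accepted applicants and also react to the deployed model, exploration changes what it measures: the label of a rejected applicant can be seen only under a different model. Recent work showed that, if label probabilities are Lipschitz in the features and in the model, a robust form of retraining stays within a bounded distance of the performatively stable model. We ask how small this distance can be made when the deployments are chosen freely. For regularized logistic regression with $d$ normalized features and $n\ge d^2$ applicants, we show that the minimax error has order $1/\sqrt{\min\{d,\log n\}}$, whereas robust retraining can keep a constant error. For uniform features on the sphere and superpolynomial $n$, the minimax error is asymptotic to $\rho_{\max}/\sqrt{d(1-n^{-2/d})}$, with a constant given by an explicit fixed-point equation. It is attained by retraining with small random tilts of a deterministic threshold rule. Feedback of strength $\eta$ amplifies the error by at most $1/\sqrt{1-\eta^2}$, in place of the usual $1/(1-\eta)$. Randomness is essential: error $\varepsilon$ takes polynomially many random deployments, but $\exp(\Omega(\varepsilon^{-2}))$ deterministic ones, even with unlimited data from each.
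\end{abstract}

\section{Introduction}

A lender learns whether a loan is repaid only if it grants the loan, and the rule by which it grants loans can change who repays. The first phenomenon is known as \textit{selective labels} \citep{lakkaraju}. The second is the subject of \textit{performative prediction} \citep{perdomo}, where deploying a model $\theta$ produces data from a distribution $D(\theta)$. A central target is the stable model
\begin{align}
\PS=\argmin_\theta \E_{D(\PS)}[\ell(X,Y,\theta)].
\end{align}
If all labels are seen and the feedback is weak, repeated risk minimization (RRM) converges to $\PS$ \citep{perdomo}, and stochastic versions reach error $O(n^{-1/2})$ from $n$ samples \citep{mendler}.

Valdrighi, Valera and Raimundo \citep{valdrighi} recently combined the two phenomena. For a linear score, their decision-maker sees $Y$ only if $\theta^\top X\ge\tau$. To bound the missing labels, they assume that $\alpha_\theta(x):=\Pr(Y=1\mid X=x,\theta)$ is $(L_x,L_\theta)$-sensitive:
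\begin{align}
\label{eq:sens}
|\alpha_\theta(x)-\alpha_\phi(x')|\le L_x\|x-x'\|+L_\theta\|\theta-\phi\|.
\end{align}
Their Robust RRM approaches $\PS$ up to a distance $\kappa/(1-\eta)$. Here $\eta$ is the contraction factor of RRM, and $\kappa$ is controlled by how far rejected applicants are from the history of accepted ones.

That guarantee takes the history as given. We ask what happens when it is chosen: \textbf{how accurately can any sequence of threshold rules locate the stable model?} The question has a circular flavor. To see the label of an applicant whom $\PS$ rejects, one must deploy another model, and the label is then a response to that other model. One might expect a constant error to be unavoidable.

In high dimension it is not. If $\|x\|=\sqrt d$ and the score of $x$ is short by $m$, then a model at distance only $m/\sqrt d$ accepts $x$. That model depends on $x$, while deployments are published before applicants arrive. However, a tilt of length $m/k$ in a random direction $U$ accepts $x$ whenever $U^\top x\ge k$, and this event has the same probability for every applicant. Larger values of $k$ disturb the labels less and reveal them more rarely. We show that this trade-off determines the optimal error, including its leading constant.

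Our contributions are:
\begin{itemize}
\item \textit{Tilted Repeated Risk Minimization}: We give a retraining procedure with error $O(1/\sqrt{\min\{d,\log n\}})$ under moment conditions on the features (Theo.~\ref{theo:upper}). On the same class, Robust RRM can keep a constant error in every dimension (Prop.~\ref{prop:robust}).
\item \textit{The Exact Minimax Error}: We prove a matching lower bound for all adaptive randomized learners. For uniform features on the sphere and superpolynomial $n$, the optimal error is asymptotic to $\rho_{\max}/\sqrt{d(1-n^{-2/d})}$ (Theo.~\ref{theo:minimax}). In particular, the part of the error that no amount of data removes has order $d^{-1/2}$.
\item \textit{A Pythagorean Law for Feedback}: The error of the current model and the length of the tilt add in squares. As a result, the amplification factor $1/(1-\eta)$ is replaced by $1/\sqrt{1-\eta^2}$ (Eq.~\ref{eq:pyth}).
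\item \textit{The Value of Randomization}: Error $\varepsilon$ is reached with $O(\varepsilon^{-6}\log(1/\varepsilon))$ deployments, independently of $d$. Deterministic learners need $\exp(\Omega(\varepsilon^{-2}))$ deployments even with population-level feedback (Cor.~\ref{cor:deploy}).
\end{itemize}

\subsection{Related Work}

The closest work is \citep{valdrighi}, from which we take the observation model and Eq.~\ref{eq:sens}. It gives population-level upper bounds for one procedure. To our knowledge, no finite-sample guarantee or minimax lower bound was known in this model.

\paragraph{Performative Prediction}
Rates for stability have been studied with complete labels. Mendler-D\"unner et al.\ \citep{mendler} analyze stochastic updates, and Farina and Perdomo \citep{farina} nearly determine the number of deployments needed at high accuracy. Mahrous and Di Pietro \citep{mahrous} prove a lower bound for equilibrium coverage that exhibits the usual amplification $1/(1-\eta)$. Jagadeesan et al.\ \citep{jagadeesan} transfer Lipschitz confidence bounds between deployments. Our exact results concern outcome performativity \citep{kim}, in which the labels react and the features do not.

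\paragraph{Selective Labels}
One line of work collects missing labels by exploring, with stochastic decisions \citep{kilbertus} or within a parametric outcome model \citep{jiang,harris}. There, exploration does not alter an individual's outcome distribution. Another line bounds the missing outcomes for a given selection process \citep{chen,liu}, including through Lipschitz assumptions \citep{khan}. In our problem the learner chooses the selection rule, and the target is still only partially identified.

\paragraph{Techniques}
Small random perturbations are standard for estimating gradients, in bandit optimization \citep{flaxman} and in experiments at equilibrium \citep{wager}. We use only their extreme tail, together with inverse probability weights \citep{horvitz}. The expression $d(1-n^{-2/d})$ comes from the area of a spherical cap, as in Shannon's analysis of Gaussian codes \citep{shannon}. The lower bound is a two-point argument in the spirit of Le Cam and of Donoho and Liu \citep{donoho}. The new ingredient there is the ellipsoidal pair of alternatives.

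\section{Preliminaries}

Applicants have features $x\in\mathbb R^d$ and labels $y\in\{0,1\}$. A model $\theta$ accepts $x$ if $\theta^\top x\ge\tau$, where $\tau\in\mathbb R$ is fixed. As in the experiments of \citep{valdrighi}, the loss is the regularized cross-entropy
\begin{align}
\ell(x,y,\theta):=\log(1+e^{\theta^\top x})-y\,\theta^\top x+\tfrac{\gamma}{2}\|\theta\|^2 .
\end{align}
We write $\|\cdot\|$ for the Euclidean norm, $\sigma$ for the logistic function, $[t]_a^b$ for $t$ clipped to $[a,b]$, and $\|f\|_{L^2}:=(\E f(X)^2)^{1/2}$. The \textit{shortfall} of $x$ is $m_\theta(x):=(\tau-\theta^\top x)_+$. Let $\Theta_0$ be the ball of radius $1/\gamma$ about the origin. Models are deployed from a compact convex set $\Theta$ that contains the concentric ball of radius $1/\gamma+2$.

\begin{assumption}
\label{as:main}
The dimension is $d\ge6$. The feature distribution $P$ does not depend on the deployed model and is supported on $\cX:=\{x:\|x\|=\sqrt d\}$. Every unit vector $v$ satisfies $\E(v^\top X)^2\le1$ and $\E(v^\top X)^4\le\mu$. Finally, $L_x>0$ and $\eta:=L_\theta/\gamma\in(0,1)$.
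\end{assumption}

The uniform distributions on the sphere $\cX$ and on the cube $\{-1,1\}^d$ qualify with $\mu=3$, and an intercept coordinate is allowed. Let $\cA$ be the class of all label distributions $\alpha:\Theta\times\cX\to[0,1]$ that satisfy Eq.~\ref{eq:sens}. Unless stated otherwise, AS.~\ref{as:main} is in force, and positive constants $C,c$ depend only on $\gamma,\tau,\mu,L_x$ and a lower bound on $1-\eta$.

\paragraph{Stable Solutions}
Define $A(\theta):=\E\log(1+e^{\theta^\top X})+\frac\gamma2\|\theta\|^2$ and $H_\theta:=\nabla^2A(\theta)$, so that $\gamma I\preceq H_\theta\preceq(\gamma+\frac14)I$. With complete labels, the RRM update is
\begin{align}
G(\phi):=\argmin_\theta\E_{D(\phi)}[\ell(X,Y,\theta)]=(\nabla A)^{-1}\big(\E[\alpha_\phi(X)X]\big).
\end{align}
It is an $\eta$-contraction with values in $\Theta_0$ (Lemma~\ref{lem:basic}), so each $\alpha\in\cA$ has a unique stable model $\PS=\PS(\alpha)$.

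\begin{definition}[Learners and minimax error]
A \textit{learner with $n$ applicants} chooses $\phi_i\in\Theta$ for $i=1,\dots,n$, using its past observations and its own randomness. After each choice, a fresh pair $(X_i,Y_i)\sim D(\phi_i)$ is drawn. The learner sees $X_i$, and sees $Y_i$ if $\phi_i^\top X_i\ge\tau$. At the end it outputs $\hat\theta$. The minimax error is
\begin{align}
\cR_{n,d}:=\inf_{\text{learners}}\ \sup_{\alpha\in\cA}\ \E\|\hat\theta-\PS(\alpha)\|.
\end{align}
A \textit{population learner} sees, after deploying $\phi$, the entire function $\alpha_\phi$ on $\{x\in\cX:\phi^\top x\ge\tau\}$. Learners of both kinds may know $P$, $L_x$ and $L_\theta$.
\end{definition}

\section{Retraining without Exploration}

Robust RRM is a deterministic population learner \citep[Sec.~4 and App.~C]{valdrighi}. At the current model $\phi$, it computes the tightest limits $l(x)\le\alpha_\phi(x)\le u(x)$ in $[0,1]$ that follow from Eq.~\ref{eq:sens} and the accepted pairs seen so far. It then minimizes the risk, with the loss of each rejected applicant replaced by
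\begin{align}
\ell(x,0,\theta)+\log\big(e^{-l(x)\theta^\top x}+e^{-u(x)\theta^\top x}\big).
\end{align}
The limits improve only when the iterates happen to accept new applicants. The next example shows that this may never occur.

\begin{proposition}
\label{prop:robust}
Let $P$ be uniform on $\cX$, let $\tau=0$, and let $\theta_0$ be a positive multiple of $e_1$. In every dimension there is an $\alpha\in\cA$ for which Robust RRM satisfies $\|\theta_t-\PS\|\ge\min\{1,L_x\}/(96\gamma+24)$ for all $t\ge1$.
\end{proposition}

\begin{proof}
Consider $\alpha\equiv1$ and $\alpha'(x):=(1-L_x(-x_1)_+)_+$. Suppose that all models deployed so far are positive multiples of $e_1$. Each of them accepts $\cX_+:=\{x\in\cX:x_1\ge0\}$, where $\alpha=\alpha'=1$. In both instances, therefore, $u=1$ and $l(x)=(1-L_x\operatorname{dist}(x,\cX_+))_+$.

The robust objective is strongly convex and invariant under orthogonal maps that fix $e_1$, so its minimizer over $\mathbb R^d$ is a multiple of $e_1$. Its gradient has the form $\gamma\theta+\E[f(X)X]$ with $|f|\le1$, so this minimizer lies in $\Theta_0$. Its derivative at the origin along $e_1$ is $\frac12\E[(1-l(X))X_1\one\{X_1<0\}]<0$, so the multiple is positive. By induction, $\theta_t=\theta_1$ for all $t\ge1$, with the same $\theta_1$ in both instances.

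It remains to separate the stable models. We have $\PS(\alpha)=0$. The Paley--Zygmund inequality gives $\Pr(X_1^2\ge\frac12)\ge\frac1{12}$, and hence
\[
(\gamma+\tfrac14)\|\PS(\alpha')\|\ge\E[\alpha'(X)X_1]=\tfrac12\E\big[|X_1|\min\{1,L_x|X_1|\}\big]\ge\tfrac1{48}\min\{1,L_x\}.
\]
One of the two stable models is at distance at least $\|\PS(\alpha')\|/2$ from $\theta_1$.
\end{proof}

\section{A Random Tilting Approach}

We now let the learner explore, while every deployed model remains a deterministic threshold rule. All remaining proofs are in Appendix~\ref{app:proofs}. For $U$ uniform on the unit sphere and $x\in\cX$, the cap probability
\begin{align}
p_d(k):=\Pr(U^\top x\ge k)
\end{align}
does not depend on $x$. The tilt that an applicant needs depends on the shortfall, which is unknown at deployment. We therefore draw the length of the tilt at random, and use a label only when this length matches the applicant.

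\begin{definition}[Tilted RRM]
\label{def:tilt}
Fix $k\in[2,\sqrt d)$ and positive integers $N,B$. Set $h:=k^{-1/3}$, $Q:=\lceil k\rceil+1$ and $\theta_0:=0$. Round $t$ has three steps.
\begin{enumerate}
\item For $i=1,\dots,N$, independently draw a uniform unit vector $U_i$ and a uniform level $j_i\in\{0,\dots,Q-1\}$. Deploy $\phi_i:=\theta_t+(j_ih/k)U_i$ to $B$ applicants $(X_{ib},Y_{ib})$.
\item Assign the weights
\begin{align}
W_{ib}:=\frac{Q}{p_d(k)}\,\one\big\{U_i^\top X_{ib}\ge k\ \text{ and }\ j_i=\lceil m_{\theta_t}(X_{ib})/h\rceil\big\}.
\end{align}
\item Minimize $\frac1{NB}\sum_{i,b}\ell(X_{ib},W_{ib}Y_{ib},\theta)$ over $\mathbb R^d$, and let $\theta_{t+1}$ be the projection of the minimizer onto $\Theta_0$.
\end{enumerate}
\end{definition}

If $W_{ib}\ne0$, then $\phi_i^\top X_{ib}\ge\theta_t^\top X_{ib}+j_ih\ge\tau$, so the procedure uses only observed labels. The objective in the last step is strongly convex because $\ell$ is affine in $y$. Each deployment is within $2k^{-1/3}$ of the current model, and neither $P$ nor $L_x$ needs to be known. The error is governed by the following quantity.

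\begin{definition}[Resolution]
\label{def:rho}
For $\theta\in\Theta_0$ and $\delta\ge0$, let
\begin{align}
\Psi_\theta(\delta):=L_\theta\max_{\|v\|=1}\E\Big[\sqrt{m_\theta(X)^2+\delta^2}\ \big|v^\top H_\theta^{-1}X\big|\Big].
\end{align}
This function is nondecreasing and $\eta$-Lipschitz in $\delta$. The \textit{resolution} $\rho(\theta)$ is its unique fixed point, and $\rho_{\max}:=\sup_{\alpha\in\cA}\rho(\PS(\alpha))$.
\end{definition}

\begin{theorem}[Error of Tilted RRM]
\label{theo:upper}
Let $NB\ge dk^4/p_d(k)$ and $T\ge2\lceil\log k/(1-\eta)\rceil$. Suppose that $B=1$, or that $P$ is uniform on $\cX$ and $N\ge k^6$. Then, for every $\alpha\in\cA$,
\begin{align}
\E\|\theta_T-\PS\|\le\frac{\rho(\PS)+Ck^{-1/3}}{k}.
\end{align}
\end{theorem}

The square root in Def.~\ref{def:rho} appears because a random tilt is almost orthogonal to the current error $\theta_t-\PS$. The Cauchy--Schwarz inequality gives $\Psi_\theta(\delta)^2\le\eta^2(\|m_\theta\|_{L^2}^2+\delta^2)$, and so
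\begin{align}
\label{eq:pyth}
\rho(\theta)\le\frac{\eta}{\sqrt{1-\eta^2}}\,\|m_\theta\|_{L^2}.
\end{align}
For an exact example, let $P$ be uniform on $\cX$ and $\tau>0$. Then $\rho(0)=\eta_0\tau/\sqrt{1-\eta_0^2}$, where $\eta_0:=L_\theta\E|X_1|/(\gamma+\frac14)$. Bounding the one-step gap and summing a geometric series, as in \citep[Theo.~4.7]{valdrighi}, would put $1-\eta_0$ in the denominator.

\subsection{Allowing the Features to React}

The rate $1/k$ persists when the model also changes who applies, provided that the density of applicants changes in a Lipschitz way.

\begin{proposition}
\label{prop:features}
Let $P$ be as in AS.~\ref{as:main}. Suppose that $D(\phi)$ has a density $f_\phi(x,y)\le F$ with respect to $P$ times the counting measure, that $|f_\phi-f_\theta|\le F\|\phi-\theta\|$ pointwise, and that RRM with complete labels is an $\eta$-contraction with $\eta<1$. Replace $1/\gamma$ by $F/\gamma$ in the definitions of $\Theta_0$ and $\Theta$. Run Tilted RRM with $B=1$, with $N,T$ as in Theo.~\ref{theo:upper}, and with the objective
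\[
\frac1N\sum_iW_i\big(\log(1+e^{\theta^\top X_i})-Y_i\theta^\top X_i\big)+\frac\gamma2\|\theta\|^2.
\]
Then $\E\|\theta_T-\PS\|\le C/k$, where $C$ also depends on $F$.
\end{proposition}

\section{Optimality of Random Tilting}

Tilted RRM discards most of the labels it sees and makes no use of smoothness in $x$. We show next that, on the sphere, neither choice costs anything to leading order. Let
\begin{align}
q(k):=\sup_{\|v\|=1}\Pr(v^\top X>k).
\end{align}
We always have $q(\sqrt d)=0$, and $q=p_d$ when $P$ is uniform on $\cX$.

\begin{theorem}[Local lower bounds]
\label{theo:lower}
Let $\theta^\circ$ be the stable model of some member of $\cA$, and let $k\ge C$. Let $\cA^\circ$ consist of the $\alpha\in\cA$ with $\|\PS(\alpha)-\theta^\circ\|\le Ck^{-1/3}$.
\begin{enumerate}
\item[(a)] If $nq(k)\le1$, every learner with $n$ applicants satisfies
\begin{align}
\sup_{\alpha\in\cA^\circ}\E\|\hat\theta-\PS\|\ge(1-nq(k))\,\frac{\rho(\theta^\circ)-C\eta k^{-1/3}}{k}.
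\end{align}
For $k=\sqrt d$, the same bound holds for every population learner, with any number of deployments.
\item[(b)] Every deterministic population learner with at most $M$ deployments satisfies
\begin{align}
\sup_{\alpha\in\cA^\circ}\|\hat\theta-\PS\|\ge\frac{\rho(\theta^\circ)-C\eta\big(k^{-1/3}+(Mq(k-1))^{1/4}\big)}{k}.
\end{align}
\end{enumerate}
\end{theorem}

The proof constructs two label distributions. For each applicant $x$, they differ only when the deployed model lies in an ellipsoid. The foci of this ellipsoid are, approximately, the two stable models, and its minor semi-axis is about $m_{\theta^\circ}(x)/k$. A model inside the ellipsoid can accept $x$ only if $x$ has a component larger than $k$ in a direction that the model determines. Together with Theo.~\ref{theo:upper}, this gives our main result.

\begin{theorem}[Minimax error]
\label{theo:minimax}
Fix $\gamma,\tau,\mu,L_x,L_\theta$, and let constants depend on all of them. Let $d\ge C$ and $n\ge d^2$.
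\begin{enumerate}
\item[(a)] For every $P$, we have $\cR_{n,d}\le C/\sqrt{\min\{d,\log n\}}$.
\item[(b)] If $P$ is uniform on the sphere or on the cube, then $c\le\rho_{\max}\le C$ and $\cR_{n,d}\ge c/\sqrt{\min\{d,\log n\}}$.
\item[(c)] If $P$ is uniform on the sphere, $d\to\infty$ and $\log n/\log d\to\infty$, then
\begin{align}
\label{eq:main}
\cR_{n,d}=(1+o(1))\,\frac{\rho_{\max}}{\sqrt{d\,(1-n^{-2/d})}}.
\end{align}
The same holds on the cube if, in addition, $\log n=o(d)$.
\end{enumerate}
Tilted RRM attains the upper bounds in (a) and (c).
\end{theorem}

Eq.~\ref{eq:main} interpolates between two regimes. When $\log n\ll d$, the error is $\rho_{\max}/\sqrt{2\log n}$, and data is the bottleneck. When $\log n\gg d$, it is $\rho_{\max}/\sqrt d$, and identification is the bottleneck. The number of deployments behaves very differently from the number of applicants.

\begin{corollary}[Applicants and deployments]
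\label{cor:deploy}
Let $P$ be uniform on the sphere. With constants as in Theo.~\ref{theo:minimax}, let $C/\sqrt d\le\varepsilon\le c$. Tilted RRM has expected error at most $\varepsilon$ on $\cA$ using $de^{C/\varepsilon^2}$ applicants and $C\varepsilon^{-6}\log(1/\varepsilon)$ deployments. For the same guarantee, every learner needs $e^{c/\varepsilon^2}$ applicants, and every deterministic population learner needs $e^{c/\varepsilon^2}$ deployments.
\end{corollary}

\section{Discussion}

\paragraph{Pointwise and Average Sensitivity}
The gain from dimension relies on the pointwise form of Eq.~\ref{eq:sens}. The Wasserstein sensitivity of \citep{perdomo} does not provide it. To see this, let $P$ be uniform on $\cX$, let $\tau>0$ and $0<\epsilon<\min\{\frac12,\gamma\}$, and compare
\[
\alpha\equiv\tfrac12\qquad\text{and}\qquad\alpha'_\phi(x):=\tfrac12+\epsilon\,[x_1]_{-1}^1\min\{1,m_\phi(x)\}.
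\]
The two agree on every accepted pair. Since $\|\alpha'_\phi-\alpha'_\theta\|_{L^2}\le\epsilon\|\phi-\theta\|$, both are $\epsilon$-sensitive in the Wasserstein distance and RRM contracts for both. Yet $\PS(\alpha)=0$, whereas for $\alpha'$ the computation in Prop.~\ref{prop:robust} gives $\|\PS\|\ge\frac12\|G(0)\|\ge\epsilon\min\{1,\tau\}/(48\gamma+12)$ in every dimension. Here applicants react to their own scores, and the pointwise constant $L_\theta$ can be as large as $\epsilon\sqrt d$. Our results are informative for reactions to the published model as a whole, such as the additive effect simulated in \citep[App.~H]{valdrighi}.

\paragraph{Limitations}
The constant in Eq.~\ref{eq:main} is asymptotic, and the error terms decay slowly. For $n$ polynomial in $d$ we determine only the order of the error. We have not optimized the exponent $6$ in the number of deployments, and we report no experiments. The upper bounds use linear scores and normalized features. Prop.~\ref{prop:features} does not cover features that move in a way that is controlled only in the Wasserstein distance, as in strategic classification.

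\section{Conclusion}

We determined how accurately threshold rules can locate the performatively stable model when labels are selectively observed and Lipschitz in the deployed model. Exploration disturbs the labels, but in high dimension the disturbance can be made small, and retraining with random tilts makes it asymptotically as small as possible on the sphere. The price is a number of applicants that is exponential in the inverse squared error. No learner avoids this price, although randomization keeps the number of deployments polynomial.

\appendix

\section{Proofs}
\label{app:proofs}

We write $L:=L_\theta=\gamma\eta$. For $\theta\in\Theta_0$, AS.~\ref{as:main} gives $\E\,m_\theta(X)^4\le C$, and Eq.~\ref{eq:pyth} gives $\rho(\theta)\le C\eta$.

\subsection{Basic Estimates}

\begin{lemma}
\label{lem:basic}
The following statements hold.
\begin{enumerate}
\item[(i)] $\|\E[f(X)X]\|\le\|f\|_{L^2}$. If $f$ takes values in $[0,1]$, then $(\nabla A)^{-1}(\E[f(X)X])\in\Theta_0$.
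\item[(ii)] $G$ is an $\eta$-contraction, and $\|\theta-\PS\|\le C\|\nabla A(\theta)-\E[\alpha_\theta(X)X]\|$ for all $\theta\in\Theta$.
\item[(iii)] $\|\nabla A(\theta')-\nabla A(\theta)-H_\theta(\theta'-\theta)\|\le C\|\theta'-\theta\|^2$ for all $\theta,\theta'$.
\item[(iv)] $|\rho(\theta)-\rho(\theta')|\le C\eta\|\theta-\theta'\|$ for $\theta,\theta'\in\Theta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By strong convexity, $\nabla A$ is a bijection of $\mathbb R^d$ with a $1/\gamma$-Lipschitz inverse.

(i) For a unit vector $v$, Cauchy--Schwarz gives $\E[f(X)v^\top X]\le\|f\|_{L^2}$. If $\nabla A(\theta)=\E[f(X)X]$, then $\gamma\theta=\E[(f(X)-\sigma(\theta^\top X))X]$, which has norm at most $1$ when $0\le f\le1$.

(ii) By (i), $\|G(\phi)-G(\theta)\|\le\|\alpha_\phi-\alpha_\theta\|_{L^2}/\gamma\le\eta\|\phi-\theta\|$. It follows that $(1-\eta)\|\theta-\PS\|\le\|\theta-G(\theta)\|\le\|\nabla A(\theta)-\E[\alpha_\theta(X)X]\|/\gamma$.

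(iii) Since $|\sigma''|\le1$, every unit vector $v$ satisfies
\[
|v^\top(H_\theta-H_{\theta'})v|\le\E\big[|(\theta-\theta')^\top X|\,(v^\top X)^2\big]\le\sqrt\mu\,\|\theta-\theta'\|.
\]
Integrating along the segment from $\theta$ to $\theta'$ proves the claim.

(iv) The last display gives $\|H_\theta^{-1}-H_{\theta'}^{-1}\|_{\mathrm{op}}\le C\|\theta-\theta'\|$. Also $\|m_\theta-m_{\theta'}\|_{L^2}\le\|\theta-\theta'\|$. Hence $|\Psi_\theta(\delta)-\Psi_{\theta'}(\delta)|\le C\eta\|\theta-\theta'\|$ at $\delta=\rho(\theta')$. The fixed-point equations now give $|\rho(\theta)-\rho(\theta')|\le\eta|\rho(\theta)-\rho(\theta')|+C\eta\|\theta-\theta'\|$.
\end{proof}

\subsection{Proof of Theo.~\ref{theo:upper}}
\label{app:upper}

Write $p:=p_d(k)$. Let $m$, $H$, $\Psi$ and $\rho$ denote the corresponding objects at $\PS$. In Steps 1--3 we condition on $\theta_t=\theta\in\Theta_0$ and set $\Delta:=\theta-\PS$.

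\paragraph{Step 1: the mean update.}
Let $j(x):=\lceil m_\theta(x)/h\rceil$ and $r(x):=j(x)h/k$. Define
\[
\tilde\alpha(x):=\E_U\big[\alpha_{\theta+r(x)U}(x)\ \big|\ U^\top x\ge k\big]\quad\text{if }j(x)<Q,\qquad\tilde\alpha(x):=0\quad\text{otherwise}.
\]
An applicant's features are independent of the pair $(U,j)$ that defines the deployment. Therefore $\E[WY\mid X=x]=\tilde\alpha(x)$ and $\E W^2\le Q/p$. Let $\bar\theta:=(\nabla A)^{-1}(\E[\tilde\alpha(X)X])$, which lies in $\Theta_0$ by Lemma~\ref{lem:basic}(i).

\paragraph{Step 2: the noise.}
The gradient of the empirical objective at $\bar\theta$ is
\[
\hat g:=\gamma\bar\theta+\frac1{NB}\sum_{i,b}\big(\sigma(\bar\theta^\top X_{ib})-W_{ib}Y_{ib}\big)X_{ib},
\]
and it has mean zero. Strong convexity and the nonexpansiveness of the projection give $\|\theta_{t+1}-\bar\theta\|\le\|\hat g\|/\gamma$. We decompose the variance by conditioning on $(U_i,j_i)$. The term with $\sigma$ has a constant conditional mean, and $(\sigma-WY)^2\le1+W^2$, so
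\begin{align}
\label{eq:var}
\E\|\hat g\|^2\le\frac1N\,\E\big\|\E[WYX\mid U,j]\big\|^2+\frac{d(1+Q/p)}{NB}.
\end{align}
Let $\Lambda:=p^{-1}\sup_{\|v\|=\|v'\|=1}\E[(v^\top X)^2\one\{v'^\top X\ge k\}]$. The weight vanishes outside the cap, so Cauchy--Schwarz gives
\[
\big\|\E[WYX\mid U,j]\big\|^2\le\Lambda p\,\E[W^2\mid U,j].
\]
The first term of Eq.~\ref{eq:var} is thus at most $\Lambda Q/N$.

We claim that $\Lambda/N\le3k^{-4}$. If $B=1$, this follows from $\Lambda\le1/p$. Now let $P$ be uniform on $\cX$. The density of $X_1$ is proportional to $(1-s^2/d)^{(d-3)/2}$. Its logarithmic derivative is $-(d-3)s/(d-s^2)$, which is at most $-1$ for $s\ge2$ and $d\ge6$. Given $X_1\ge k$, the overshoot $X_1-k$ is therefore stochastically dominated by a standard exponential variable, and
\[
\E[X_1^2\mid X_1\ge k]\le k^2+2k+2\le3k^2.
\]
By symmetry, $\E[XX^\top\mid X_1\ge k]$ is diagonal and its other $d-1$ diagonal entries are equal. They are at most $1$, since the trace is $d$. Hence $\Lambda\le3k^2$, and $N\ge k^6$ proves the claim.

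Since $Q\le2k$ and $NB\ge dk^4/p$, we conclude that
\begin{align}
\label{eq:noise}
\E\big[\|\theta_{t+1}-\bar\theta\|^2\mid\theta_t\big]\le Ck^{-3}.
\end{align}

\paragraph{Step 3: the bias.}
Fix $x$ with $j(x)<Q$, and write $r=r(x)$. By symmetry, $\E[U\mid U^\top x\ge k]$ is a multiple of $x$ with norm at most $1$. Jensen's inequality gives
\begin{align*}
\E\big[\|\Delta+rU\|\ \big|\ U^\top x\ge k\big]
\le\Big(\|\Delta\|^2+r^2+\frac{2r|\Delta^\top x|}{\sqrt d}\Big)^{1/2}
\le\sqrt{\|\Delta\|^2+r^2}+\frac{|\Delta^\top x|}{\sqrt d}.
\end{align*}
Moreover, $kr\le m_\theta(x)+h\le m(x)+|\Delta^\top x|+h$, and $k\le\sqrt d$. If instead $j(x)\ge Q$, then $m_\theta(x)>kh=k^{2/3}$, so $1\le m_\theta(x)^2k^{-4/3}$. In both cases, Eq.~\ref{eq:sens} yields
\begin{align}
\label{eq:bias}
|\tilde\alpha(x)-\alpha_{\PS}(x)|\le\frac Lk\sqrt{m(x)^2+k^2\|\Delta\|^2}+\omega(x),
\end{align}
where $\omega(x):=L(2|\Delta^\top x|+h)/k+m_\theta(x)^2k^{-4/3}$. This remainder satisfies $\|\omega\|_{L^2}\le C(\|\Delta\|/k+k^{-4/3})$.

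We use the identity $\nabla A(\bar\theta)-\nabla A(\PS)=\E[(\tilde\alpha-\alpha_{\PS})(X)X]$ twice. First, Lemma~\ref{lem:basic}(i), Eq.~\ref{eq:bias} and $\|\Delta\|\le2/\gamma$ give the coarse bound
\begin{align}
\label{eq:coarse}
\|\bar\theta-\PS\|\le\eta\|\Delta\|+C/k.
\end{align}
Second, Lemma~\ref{lem:basic}(iii) gives
\[
\|\bar\theta-\PS\|\le\max_{\|v\|=1}\E\big[|(\tilde\alpha-\alpha_{\PS})(X)|\,|v^\top H^{-1}X|\big]+C\|\bar\theta-\PS\|^2.
\]
Inserting Eqs.~\ref{eq:bias} and \ref{eq:coarse}, and using $\|\Delta\|/k\le\|\Delta\|^2+k^{-2}$, we obtain the fine bound
\begin{align}
\label{eq:fine}
\|\bar\theta-\PS\|\le\frac{\Psi(k\|\Delta\|)}{k}+C\big(\|\Delta\|^2+k^{-4/3}\big).
\end{align}

\paragraph{Step 4: the recursion.}
Let $Z_t:=k\|\theta_t-\PS\|$ and $t_0:=\lceil\log k/(1-\eta)\rceil$, so that $\eta^{t_0}\le1/k$. Eqs.~\ref{eq:noise} and \ref{eq:coarse}, with Minkowski's inequality, give $(\E Z_{t+1}^2)^{1/2}\le\eta(\E Z_t^2)^{1/2}+C$. As $Z_0\le k/\gamma$, it follows that $\E Z_t^2\le C$ for all $t\ge t_0$.

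The function $\Psi$ is nondecreasing, is $\eta$-Lipschitz and fixes $\rho$, so $\Psi(\delta)\le\rho+\eta(\delta-\rho)_+$. For $t\ge t_0$, Eqs.~\ref{eq:noise} and \ref{eq:fine} therefore give
\[
\E(Z_{t+1}-\rho)_+\le\eta\,\E(Z_t-\rho)_++Ck^{-1/3}.
\]
Iterating from $t_0$ to $T\ge2t_0$ yields $\E(Z_T-\rho)_+\le C\eta^{t_0}+Ck^{-1/3}\le Ck^{-1/3}$. \qed

\subsection{Proof of Prop.~\ref{prop:features}}

The complete-label update satisfies
\[
\gamma G(\phi)=\E_P\Big[\sum_yf_\phi(X,y)\big(y-\sigma(G(\phi)^\top X)\big)X\Big].
\]
The sum of the scalar coefficients is at most $F$ in absolute value, so $\|G(\phi)\|\le F/\gamma$. Condition on $\theta_t=\theta$, and define $\tilde f(x,y)$ from $f$ as $\tilde\alpha$ was defined from $\alpha$ in Appendix~\ref{app:upper}. Then
\[
|\tilde f(x,y)-f_\theta(x,y)|\le F\big(r(x)+m_\theta(x)^2k^{-4/3}\big).
\]
The gradient of the empirical objective at $G(\theta)$ has mean
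\[
\E_P\Big[\sum_y(\tilde f-f_\theta)(X,y)\big(\sigma(G(\theta)^\top X)-y\big)X\Big],
\]
whose norm is at most $C/k$ by Lemma~\ref{lem:basic}(i). Its total variance is at most $d\,\E W^2/N\le2FdQ/(pN)\le Ck^{-3}$. Strong convexity gives $\E\|\theta_{t+1}-G(\theta_t)\|\le C/k$. Hence $\E\|\theta_{t+1}-\PS\|\le\eta\,\E\|\theta_t-\PS\|+C/k$, and $\eta^T\le1/k$ completes the proof. \qed

\subsection{Proof of Theo.~\ref{theo:lower}}

Let $h:=k^{-1/3}$. Both parts use one construction, which depends on an arbitrary $1$-Lipschitz function $\chi:\cX\to[0,1]$. Put $\pi:=\Pr(\chi(X)<1)$.

\paragraph{Step 1: a baseline and a direction.}
Let $\alpha^\circ\in\cA$ have the stable model $\theta^\circ$. Set $\lambda:=C_1h$, where $C_1$ is fixed in Step 2, and take $k$ large enough that $\lambda\le1$. Define
\[
a(x):=(1-\lambda)\alpha^\circ_{\theta^\circ}(x)+\lambda/2,\qquad\theta^*:=(\nabla A)^{-1}(\E[a(X)X]).
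\]
The function $a$ takes values in $[\lambda/2,1-\lambda/2]$ and is $(1-\lambda)L_x$-Lipschitz. By Lemma~\ref{lem:basic}(i), $\theta^*\in\Theta_0$ and $\|\theta^*-\theta^\circ\|\le\lambda/\gamma$.

In this proof, $m$, $H$, $\Psi$ and $\rho$ refer to $\theta^*$. For large $k$ we have $\rho\le1/h$. Let $v$ attain the maximum in $\Psi(\rho)$, and define
\[
w_0(x):=\sqrt{m(x)^2+\rho^2},\qquad s(x):=\big[v^\top H^{-1}x/h\big]_{-1}^1,\qquad z:=LH^{-1}\E[s(X)w_0(X)X].
\]
Since $|s|\le1$, we have $\|z\|\le\Psi(\rho)=\rho$. Since $t\,[t/h]_{-1}^1\ge|t|-h$ for all real $t$, we have $v^\top z\ge\rho-Lh\,\E w_0(X)$. Thus
\begin{align}
\label{eq:z}
\rho-C\eta h\le\|z\|\le\rho.
\end{align}
Write $z=\|z\|e$ with $\|e\|=1$, and set $\theta^\pm:=\theta^*\pm z/k\in\Theta$.

\paragraph{Step 2: two label distributions.}
Define
\begin{align*}
b(x)&:=\chi(x)\big(\min\{m(x),1/h\}-2h^2|e^\top x|\big)_+,&
w(x)&:=\sqrt{b(x)^2+\|z\|^2},\\
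S(\phi)&:=\tfrac12\big(\|\phi-\theta^-\|+\|\phi-\theta^+\|\big),&
V(\phi)&:=\tfrac12\big(\|\phi-\theta^-\|-\|\phi-\theta^+\|\big).
\end{align*}
The two alternatives and a reference are
\begin{align*}
\alpha^\pm_\phi(x)&:=a(x)+Ls(x)g^\pm(x,\phi),\qquad\text{where } g^\pm(x,\phi):=V(\phi)\pm\big(w(x)/k-S(\phi)\big)_+,\\
\alpha^{\mathrm{ref}}_\phi(x)&:=a(x)+Ls(x)V(\phi).
\end{align*}
We check that they belong to $\cA$. The definitions can be rewritten as
\begin{align}
\label{eq:maxmin}
g^+=\max\{V,\ w/k-\|\phi-\theta^+\|\},\qquad g^-=\min\{V,\ \|\phi-\theta^-\|-w/k\}.
\end{align}
So $g^\pm$ is $1$-Lipschitz in $\phi$, and $\alpha^\pm$ is $L$-Lipschitz in $\phi$. Since $|V|\le\|z\|/k\le w/k$ and $w\le2/h$, Eq.~\ref{eq:maxmin} also gives
\begin{align}
\label{eq:g}
|g^\pm|\le w/k\le2h^2,\qquad g^\pm(x,\theta^\pm)=\pm w(x)/k.
\end{align}
The functions $b$, $w$ and $s$ are $C/h$-Lipschitz, so $g^\pm$ is $Ch^2$-Lipschitz in $x$. Hence $Lsg^\pm$ is bounded by $Ch^2$ and is $Ch$-Lipschitz in $x$. These constants use only $\theta^*\in\Theta_0$ and do not depend on $C_1$. Choosing $C_1$ large therefore makes $\alpha^\pm$ take values in $[0,1]$ and be $L_x$-Lipschitz in $x$, so $\alpha^\pm\in\cA$. The reference is the case $\chi\equiv0$, because $S\ge\|z\|/k$.

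\paragraph{Step 3: their stable models.}
Recall that $\nabla A(\theta^*)=\E[a(X)X]$ and $Hz=L\,\E[s(X)w_0(X)X]$. By Eq.~\ref{eq:g} and Lemma~\ref{lem:basic}(i) and (iii),
\[
\big\|\nabla A(\theta^\pm)-\E[\alpha^\pm_{\theta^\pm}(X)X]\big\|\le\frac Lk\|w_0-w\|_{L^2}+\frac{C\|z\|^2}{k^2}.
\]
We have $|w_0-w|\le(m-b)+(\rho-\|z\|)$. Using $(m-1/h)_+\le hm^2$, we also have
\[
0\le m-b\le hm^2+2h^2|e^\top x|+m\one\{\chi<1\}.
\]
The fourth moment bound and Eq.~\ref{eq:z} give $\|w_0-w\|_{L^2}\le C(h+\pi^{1/4})$. By Lemma~\ref{lem:basic}(ii),
\[
\|\PS(\alpha^\pm)-\theta^\pm\|\le C\eta(h+\pi^{1/4})/k.
\]
In particular, $\alpha^\pm\in\cA^\circ$. Combining this bound with Eq.~\ref{eq:z} and Lemma~\ref{lem:basic}(iv), we obtain
\begin{align}
\label{eq:sep}
\tfrac12\|\PS(\alpha^+)-\PS(\alpha^-)\|\ge\frac{\rho(\theta^\circ)-C\eta(h+\pi^{1/4})}{k}.
\end{align}

\paragraph{Step 4: where they can be told apart.}
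For $\phi\in\Theta$, write $\phi-\theta^*=te+\xi$ with $\xi\perp e$. Let $\nu(\phi):=\xi/\|\xi\|$ if $\xi\ne0$, and $\nu(\phi):=e$ otherwise. Neither $\nu$ nor $\alpha^{\mathrm{ref}}$ depends on $\chi$. We claim that, for either sign,
\begin{align}
\label{eq:hidden}
\phi^\top x\ge\tau\ \text{ and }\ \alpha^\pm_\phi(x)\ne\alpha^{\mathrm{ref}}_\phi(x)
\quad\Longrightarrow\quad
\chi(x)>0\ \text{ and }\ \nu(\phi)^\top x>k.
\end{align}
Indeed, the label distributions differ only if $S(\phi)<w(x)/k$. The triangle inequality for the planar vectors $(\|z\|/k\pm t,\|\xi\|)$ gives $S(\phi)^2\ge\|z\|^2/k^2+\|\xi\|^2$. It follows that $k\|\xi\|<b(x)$. In particular $b(x)>0$, so $\chi(x)>0$ and $m(x)=\tau-\theta^{*\top}x$. Moreover, $|t|\le\|\phi-\theta^*\|\le S(\phi)\le2h^2$. If $\phi$ accepts $x$, then
\[
\xi^\top x=(\phi-\theta^*)^\top x-te^\top x\ge m(x)-2h^2|e^\top x|\ge b(x)>k\|\xi\|.
\]
This forces $\xi\ne0$ and proves Eq.~\ref{eq:hidden}.

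\paragraph{Step 5: part (a).}
Take $\chi\equiv1$, so that $\pi=0$. Couple the runs under $\alpha^+$ and $\alpha^-$ by using the same internal randomness, the same features, and the same uniform variables to generate the labels. As long as the observations agree, so do the deployments. By Eq.~\ref{eq:hidden}, the observations can first disagree at step $i$ only if $\nu(\phi_i)^\top X_i>k$. Since $X_i$ is independent of $\phi_i$ and of the past, this has probability at most $q(k)$.

The two outputs therefore coincide with probability at least $1-nq(k)$. On that event, the two errors sum to at least $\|\PS(\alpha^+)-\PS(\alpha^-)\|$, and Eq.~\ref{eq:sep} gives the bound. If $k=\sqrt d$, the inequality $\nu(\phi)^\top x>k$ is impossible. Then $\alpha^+$ and $\alpha^-$ agree on every accepted pair, and the outputs of a population learner coincide as well.

\paragraph{Step 6: part (b).}
Run the learner on $\alpha^{\mathrm{ref}}$, and let $\phi_1,\dots,\phi_M$ be its deployments, padded arbitrarily if there are fewer. Take
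\[
\chi(x):=\Big[k-\max_{i\le M}\nu(\phi_i)^\top x\Big]_0^1.
\]
This function is $1$-Lipschitz, and $\pi\le Mq(k-1)$. If $\nu(\phi_i)^\top x>k$, then $\chi(x)=0$. By Eq.~\ref{eq:hidden}, both $\alpha^\pm_{\phi_i}$ agree with $\alpha^{\mathrm{ref}}_{\phi_i}$ on the set that $\phi_i$ accepts. By induction on $i$, the learner makes the same deployments under all three label distributions and returns the same output. Eq.~\ref{eq:sep} gives the bound. \qed

\subsection{Proof of Theo.~\ref{theo:minimax}}
\label{app:minimax}

We use the following cap estimate \citep[Lemma~2.1]{brieden}: for $\sqrt2\le k\le\sqrt d$,
\begin{align}
\label{eq:cap}
\frac1{6k}\Big(1-\frac{k^2}d\Big)^{(d-1)/2}\le p_d(k)\le\frac1{2k}\Big(1-\frac{k^2}d\Big)^{(d-1)/2}.
\end{align}
On the sphere, it implies $q(k)\le e^{-k^2/3}$ for $k\ge2$. On the cube, Hoeffding's inequality gives $q(k)\le e^{-k^2/2}$.

In Theo.~\ref{theo:upper}, take the smallest allowed $T$. Take either $B=1$ and the smallest allowed $N$, or, on the sphere, $N=\lceil k^6\rceil$ and the smallest allowed $B$. In both cases $NB\le3dk^4/p_d(k)$. By Eq.~\ref{eq:cap}, the number of applicants is
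\begin{align}
\label{eq:count}
TNB\le C_2\,dk^6(1-k^2/d)^{-(d-1)/2}
\end{align}
for a constant $C_2$.

For $y>0$, define $K(y):=\sqrt{d(1-e^{-2y/(d-1)})}$. Then $(1-K(y)^2/d)^{(d-1)/2}=e^{-y}$ and $\frac12\min\{d,y\}\le K(y)^2\le\min\{d,3y\}$. The function $K^2$ is increasing and concave, and it vanishes at $0$. Hence
\begin{align}
\label{eq:K}
\sqrt{y/y'}\le K(y)/K(y')\le1\qquad\text{for }0<y\le y'.
\end{align}

\paragraph{Part (a).}
Take $k=K(\frac14\log n)$, which lies in $[2,\sqrt d)$ for large $d$. Since $d\le\sqrt n$, the right side of Eq.~\ref{eq:count} is at most $Cn^{3/4}\log^3n\le n$. Theo.~\ref{theo:upper} and Eq.~\ref{eq:pyth} give $\cR_{n,d}\le C/k$, as required.

\paragraph{Part (b).}
Eq.~\ref{eq:pyth} gives $\rho_{\max}\le C$. For the lower bound, let $e:=(1,\dots,1)/\sqrt d$ and $Z:=e^\top X$. For both feature distributions, $Z$ is symmetric and converges in law to a standard Gaussian as $d\to\infty$. Consider $\alpha(x):=[\frac12+L_xe^\top x]_0^1$. By invariance under permutations of the coordinates, its stable model has the form $\theta^\circ=te$, where
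\[
\gamma t+\E[\sigma(tZ)Z]=\E[\alpha(X)Z].
\]
The right side is at least $c$ for large $d$. The left side is increasing in $t$, vanishes at $0$, and has slope at most $\gamma+\frac14$. So $t\ge t_1$ for a constant $t_1>0$. Choosing $v$ proportional to $H_{\theta^\circ}e$ in Def.~\ref{def:rho}, we find, for large $d$,
\begin{align}
\label{eq:c0}
\rho(\theta^\circ)\ge\Psi_{\theta^\circ}(0)\ge\frac{L}{\gamma+1/4}\,\E\big[(\tau+t_1|Z|)_+\,|Z|\,\one\{Z<0\}\big]\ge c_0>0.
\end{align}
Now apply Theo.~\ref{theo:lower}(a) with $k=\min\{\sqrt d,\sqrt{3\log(2n)}\}$. Then $nq(k)\le\frac12$, and $\cR_{n,d}\ge c_0/(4k)$ for large $d$.

\paragraph{Part (c).}
The denominator in Eq.~\ref{eq:main} is $k^*:=K((1-1/d)\log n)$, which tends to infinity. For the upper bound, take $k=K(y)$ with $y:=\log(n/(C_2d^4))$. Since $k^6\le d^3$, Eq.~\ref{eq:count} shows that at most $n$ applicants are used. Since $y=(1-o(1))\log n$, Eq.~\ref{eq:K} gives $k/k^*\to1$. Theo.~\ref{theo:upper} then yields $\cR_{n,d}\le(\rho_{\max}+o(1))/k^*$.

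For the lower bound on the sphere, take $k=K(\log n)$. Then $k/k^*\to1$ by Eq.~\ref{eq:K}, and $nq(k)\le1/(2k)\to0$ by Eq.~\ref{eq:cap}. On the cube, take $k=\sqrt{2\log(n\log n)}$. Then $nq(k)\to0$, and $k/k^*\to1$ because $\log n=o(d)$. In both cases, Theo.~\ref{theo:lower}(a) and a supremum over $\theta^\circ$ give $\cR_{n,d}\ge(\rho_{\max}-o(1))/k^*$. Part (b) turns the additive errors into multiplicative ones. \qed

\subsection{Proof of Cor.~\ref{cor:deploy}}

By the choice of $C$ and $c$, we may assume that $d$ and $1/\varepsilon$ exceed any given constant. For the upper bound, take $k=C_3/\varepsilon$, with $C_3$ large enough that Theo.~\ref{theo:upper} gives error at most $\varepsilon$. The condition $\varepsilon\ge C/\sqrt d$ ensures that $k^2\le d/2$. With $N=\lceil k^6\rceil$, there are $TN\le Ck^6\log k$ deployments. By Eq.~\ref{eq:count}, there are at most $C_2dk^6e^{k^2}$ applicants.

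For the lower bounds, take $\theta^\circ$ from Eq.~\ref{eq:c0} and $k=c_0/(5\varepsilon)$. If $n\le e^{k^2/4}$, then $nq(k)\le e^{-k^2/12}\le\frac12$. Theo.~\ref{theo:lower}(a) then gives an error of at least $c_0/(4k)>\varepsilon$. If $M\le e^{k^2/4}$, then $Mq(k-1)\le e^{k^2/4-(k-1)^2/3}$, which tends to $0$ as $k\to\infty$. Theo.~\ref{theo:lower}(b) then gives an error of at least $c_0/(2k)>\varepsilon$. \qed

\end{document}
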